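\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{mydef}{Definition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Problem}

\begin{document}

\title{A quantum algorithm for independent component analysis from mean estimation alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel independent component analysis (KICA) separates mixed signals by optimizing a determinant built from eigenvectors of Gram matrices. Xu \emph{et al.} estimate an adapted form of this determinant from $N$ samples at cost $O(\epsilon_1^{-2}\,\mathrm{poly}\log(N/\epsilon_1))$, where $\epsilon_1$ is the precision, using block-encoding, Hamiltonian simulation and eigenvalue estimation. This paper obtains their bound, with a slightly better preprocessing term, by estimating averages and diagonalizing a small classical matrix. The original proof tacitly assumes that the retained eigenvalues are resolved at the working precision. We use a weaker form of this assumption, and we show that the theorem is false if it is dropped. With no assumption on the spectrum, the same algorithm returns the contrast of a nearby set of Gram matrices.
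\end{abstract}
\maketitle

\section{Introduction}

Independent component analysis (ICA) recovers independent sources from samples of their linear mixtures \cite{Comon}. An ICA algorithm searches over unmixing matrices, and it scores each one with a contrast function that measures the remaining dependence. In the KICA method of Bach and Jordan \cite{BJ}, the contrast is computed from the leading eigenpairs of $N\times N$ Gram matrices, where $N$ is the number of samples.

Xu, Xue, Chen, Wu and Guo \cite{Xu} gave a quantum algorithm for an adapted KICA contrast whose cost is polylogarithmic in $N$. They block-encode each centered Gram matrix, simulate it by singular value transformation \cite{QSVT}, and prepare a state whose amplitudes are its entries. Two eigenvalue estimation circuits act on this state, and amplitude estimation reads off the overlaps of eigenvectors. We know of no other proof of their main result, Theorem~1 of Ref.~\cite{Xu}.

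This paper shows that amplitude estimation is enough. The Gaussian kernel is, to high accuracy, an inner product of explicit bump functions. The spectrum of a Gram matrix can therefore be found from the covariance matrix of the bumps, which is small and consists of ordinary averages. Each overlap of eigenvectors is then one more covariance. No Gram matrix is encoded in a circuit or in a state.

The statement in Ref.~\cite{Xu} needs one correction. Its proof identifies an eigenvector by an estimate of its eigenvalue, and so requires the retained eigenvalues to be distinguishable. The printed theorem omits this hypothesis, and we prove that no algorithm satisfies the theorem without it. Our result covers the inputs that the original proof covers, and it gives a backward-error guarantee on all others.

The ingredients have a long history. The closest earlier work is that of Sela and Kimmel \cite{SK}, who approximate the KICA contrast with covariance matrices of random Fourier features, in time linear in $N$. The passage from Gram matrices to feature covariances underlies kernel principal component analysis \cite{KPCA}; see Ref.~\cite{Yuan} for a recent quantum use. Lattices of Gaussians are analyzed by Poisson summation in Ref.~\cite{MS}, and a Fourier counterpart for kernels is given in Ref.~\cite{BGR}. Our eigenvector estimate is the one-vector case of the Davis--Kahan argument \cite{DK}. What we add is the combination, including a division of the queries among the bumps that makes the number of bumps irrelevant to the leading cost.

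Section~\ref{sec:ica} defines the contrast. Section~\ref{sec:alg} states the results and describes the algorithm, and Section~\ref{sec:con} concludes. The error analysis and the remaining proofs are in the appendices.

\section{\label{sec:ica}Independent component analysis: definitions}

\subsection{ICA and preprocessing}

The data are $N$ samples $x_{in}$, $n=1,\dots,N$, of each of $m$ real signals $x_i$. We write $E\{\cdot\}$ for the average over $n$, and $\|\cdot\|$ for the Euclidean or operator norm. As in Lemma~1 of Ref.~\cite{Xu}, the data are scaled so that $|x_{in}-E\{x_i\}|\le1$. Let $M$ be their covariance matrix, $\mu_M$ its condition number, and
\begin{equation}
\nu=\|M\|/\mu_M\in(0,1]
\end{equation}
its least eigenvalue. Preprocessing centers the samples and multiplies them by $\tilde M^{-1/2}$, where $\tilde M$ is an estimate of $M$ with
\begin{equation}\label{eq:white}
\|\tilde M^{-1/2}-M^{-1/2}\|<\epsilon_2 .
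\end{equation}
The result is denoted by $\tilde Y$. For an orthogonal matrix $W$, the candidate sources are the rows $z_i$ of $Z=W\tilde Y$.

\subsection{KICA}

Let $K(x,y)=e^{-(x-y)^2/2\sigma^2}$ be the Gaussian kernel, and let $H$ be the orthogonal projection onto the mean-zero vectors in $\mathbb R^N$. The normalized centered Gram matrices are
\begin{equation}
G_i=\frac1N\,H\,\big(K(z_{in},z_{in'})\big)_{n,n'}\,H .
\end{equation}
They satisfy $0\preceq G_i\preceq I$, and they do not change when $z_i$ is translated. Let $\lambda_{i1}\ge\lambda_{i2}\ge\cdots$ be the eigenvalues of $G_i$, with orthonormal eigenvectors $u_{ik}$. The first $d_i$ eigenpairs are retained, where $d=\sum_i d_i=O(m\log N)$. For a constant $\kappa>0$, put
\begin{equation}
\rho(t)=\frac{t}{t+\kappa/2},\qquad w_{ik}=\rho(\lambda_{ik})\,u_{ik}.
\end{equation}
The $d\times d$ matrix $R_\kappa(Z)$ has identity blocks on its diagonal, and for $i\ne j$ its entries are
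\begin{equation}\label{eq:R}
(R_\kappa)_{ik,jl}=|\langle w_{ik},w_{jl}\rangle| .
\end{equation}
This is Eq.~(28) of Ref.~\cite{Xu}, and $\det R_\kappa$ is the adapted contrast. The original KICA matrix has no absolute values. The same recipe applies to any positive semidefinite matrices $G_1',\dots,G_m'$ with chosen eigenvectors, and we then write $R_\kappa[G']$.

\section{\label{sec:alg}Quantum algorithm for adapted KICA}

\subsection{Main results}

\begin{mypro}
Given $W$ and oracles $O_{x_i}|n\rangle|0\rangle=|n\rangle|x_{in}\rangle$, estimate $\det R_\kappa(W\tilde Y)$ for some $\tilde M$ satisfying Eq.~\eqref{eq:white}.
\end{mypro}

The \emph{cost} of an algorithm counts its queries, elementary gates and classical arithmetic operations. Constants may depend on $m$, $\kappa$ and $\sigma$, and $\tilde O$ hides powers of logarithms of the other parameters. As in Ref.~\cite{Xu}, precisions are set using known values of $\nu$ and of the least eigenvalue $\xi$ of $R_\kappa$; lower bounds suffice. Arithmetic uses polylogarithmically many bits, and we do not track its rounding errors.

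\begin{mydef}\label{def:res}
The samples $Z$ are \emph{$\epsilon$-resolved} if every retained eigenvalue $\lambda_{ik}>\epsilon$ satisfies $|\lambda_{ik}-\lambda_{il}|\ge\epsilon\lambda_{ik}$ for all $l\ne k$.
\end{mydef}

\begin{mythe}\label{thm:main}
Let $0<\epsilon_1<1/d^2$, $0<\epsilon_2<0.2$ and $0<\xi\le1$. Put $\epsilon=c\,\xi\epsilon_1$, where $c\in(0,1]$ is any fixed constant. There is a quantum algorithm of cost
\begin{equation}\label{eq:cost}
\tilde O\bigg(\frac1{\xi^2\epsilon_1^2}+\frac{\mu_M^{3/2}}{\epsilon_2\|M\|^{3/2}}\bigg)
\end{equation}
that outputs $\tilde M$, a matrix $\tilde R$ and $\det\tilde R$, with the following guarantee. With probability at least $0.99$, Eq.~\eqref{eq:white} holds, and
\begin{equation}\label{eq:rel}
\frac{|\det\tilde R-\det R|}{\det R}=O(d^2\epsilon_1)=\tilde O(\epsilon_1)
\end{equation}
for each of the following matrices $R$ whose least eigenvalue is at least $\xi$:
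\begin{itemize}
\item[(a)] on every input, $R=R_\kappa[G']$ for some $G_i'\succeq0$ with $\|G_i'-G_i\|=O(\epsilon^2)$;
\item[(b)] if $W\tilde Y$ is $\epsilon$-resolved, $R=R_\kappa(W\tilde Y)$.
\end{itemize}
\end{mythe}

Part (b) is the conclusion of Theorem~1 of Ref.~\cite{Xu}, with $\mu_M^{3/2}$ in place of $\mu_M^2$. The algorithm there estimates eigenvalues to precision $\Theta(\xi\epsilon_1)$, and then measures the amplitude attached to a pair of estimates. If two eigenvectors share an estimate, that amplitude combines several entries of $R_\kappa$. The original argument therefore needs gaps of size $\Omega(\xi\epsilon_1)$ around the retained eigenvalues. Definition~\ref{def:res} asks for less, because $\lambda_{ik}\le1$.

The next result shows that this hypothesis cannot simply be removed. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{mythe}\label{thm:lower}
Let $m=2$, $W=I$, $d_1,d_2\ge3$, $\epsilon_1=N^{-1/3}$ and $\epsilon_2=N^{-2/3}$. For large $N$ there is a set of inputs with $\mu_M=O(1)$, $\|M\|=\Theta(\log^{-2}N)$ and $R_\kappa(\tilde Y)\succeq I/2$ on which Problem~1, with relative error $\tilde O(\epsilon_1)$ and success probability $2/3$, requires $\Omega(N/\log^2N)$ quantum queries.
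\end{mythe}

On these inputs, Theorem~1 of Ref.~\cite{Xu} as printed would give $\tilde O(N^{2/3})$ queries.

Algorithm~\ref{alg} summarizes our method. Its steps are explained in the next two subsections.

\begin{algorithm}[tb]
Estimate the mean and covariance of the data, and form $Z$ (Lemma~\ref{lem:pre})\;
For each $i$, estimate and diagonalize the covariance matrix of the features $\phi(z_i)$ (Lemma~\ref{lem:cov})\;
Estimate the covariances of the functions $f_{ik}(z_i)$ of Eq.~\eqref{eq:f}, and fill $\tilde R$ with their absolute values\;
Return $\det\tilde R$\;
\caption{Estimating the contrast.\label{alg}}
\end{algorithm}

\subsection{Preprocessing on a quantum computer}

Our only quantum subroutine is amplitude estimation \cite[Theorem~12]{BHMT}. Given a circuit that accepts with probability $p$, it uses the circuit and its inverse $O(t)$ times. With probability at least $8/\pi^2$, it returns $\tilde p$ with
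\begin{equation}\label{eq:ae}
|\tilde p-p|\le 2\pi\sqrt p/t+\pi^2/t^2 .
\end{equation}
We use it in the following form; Ref.~\cite{KO} contains a stronger statement.

\begin{mylem}\label{lem:mean}
Let $f:\{1,\dots,N\}\to[0,1]$ be computable at cost $q$, and let $t$ be a positive integer. Then $p=E\{f\}$ can be estimated with error $O(\sqrt p/t)$ and failure probability $\beta$ at cost $\tilde O(qt\log(1/\beta))$.
\end{mylem}

\begin{proof}
Apply Eq.~\eqref{eq:ae} to the circuit that chooses $n$ uniformly and accepts with probability $f(n)$. Replace $\tilde p$ by $0$ if $\tilde p\le4\pi^2/t^2$. When $\sqrt p\le\pi/t$, the output is $0$ and the error is $p\le\pi\sqrt p/t$. Otherwise the error is at most $2\pi\sqrt p/t+5\pi^2/t^2\le7\pi\sqrt p/t$. Take the median of $O(\log(1/\beta))$ runs.
\end{proof}

By shifting and scaling, means and covariances of bounded functions can be estimated with error $O(1/t)$ at the same cost. We take $1/\beta$ to be $100$ times the total number of estimates, which adds a logarithmic factor. From now on we assume that all estimates succeed.

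\begin{mylem}\label{lem:pre}
At cost $\tilde O(\epsilon_2^{-1}\nu^{-3/2})$ one can find $\tilde M$ satisfying Eq.~\eqref{eq:white}. Afterwards, each entry of a translate $Z$ of $W\tilde Y$ is computable at cost $\tilde O(1)$, and
\begin{equation}\label{eq:mom}
E\{z_i^2\}=O(1),\qquad |z_{in}|\le L=O(\nu^{-1/2}).
\end{equation}
\end{mylem}

\begin{proof}
Subtract the first sample from all samples, so that the data lie in $[-2,2]$. Estimating the first and second moments gives a vector $\tilde x$ and a symmetric $\tilde M$ within $\epsilon_2\nu^{3/2}\le\nu/5$ of $E\{x\}$ and $M$. Hence $\tilde M\succeq\frac45M$. The formula $M^{-1/2}=\frac1\pi\int_0^\infty(M+t)^{-1}t^{-1/2}dt$ and the resolvent identity give
\begin{equation}\label{eq:lip}
\|\tilde M^{-1/2}-M^{-1/2}\|\le\frac{\|\tilde M-M\|}{2(4\nu/5)^{3/2}}<\epsilon_2 .
\end{equation}
Put $z=W\tilde M^{-1/2}(x-\tilde x)$. Its covariance is at most $\frac54I$, its mean has norm at most $1$, and $\|\tilde M^{-1/2}\|=O(\nu^{-1/2})$. These facts give Eq.~\eqref{eq:mom}.
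\end{proof}

\subsection{Evaluation of the contrast function}

Rescale $Z$ so that $\sigma=1$, and let $b=\lceil\sqrt{2\ln(1/\epsilon)}\,\rceil$. For $a\in\mathbb Z$, define the feature
\begin{equation}
\phi_a(z)=\Big(\frac2{\pi b^2}\Big)^{1/4}e^{-(z-a/b)^2}\quad\text{if }|z-a/b|\le b,
\end{equation}
and $\phi_a(z)=0$ otherwise. These functions take values in $[0,1]$. The proofs of the next two lemmas are in Appendix~\ref{app:proofs}.

\begin{mylem}\label{lem:feat}
Uniformly in $x,y\in\mathbb R$,
\begin{equation}
\sum_a\phi_a(x)\phi_a(y)=K(x,y)+O(\epsilon^2).
\end{equation}
\end{mylem}

Keep the indices $|a|\le\max\{b(L+b),d\}$, since all other features vanish on the data. The number $r$ of these indices satisfies
\begin{equation}\label{eq:r}
d\le r=\tilde O(\nu^{-1/2}).
\end{equation}
We regard $\phi(z)$ as a vector in $\mathbb R^r$. Lemma~\ref{lem:feat} gives $\|\phi(z)\|=O(1)$. Let $C_i$ be the $r\times r$ covariance matrix of $\phi(z_i)$.

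\begin{mylem}\label{lem:cov}
At cost $\tilde O(\epsilon^{-2}+r^3)$ one can find an eigendecomposition of a matrix $C_i'\succeq0$ with $\|C_i'-C_i\|=O(\epsilon^2)$.
\end{mylem}

The point of this lemma is that $r$ does not multiply $\epsilon^{-2}$. Since $z_i$ has bounded second moment, a distant bump is seldom nonzero and needs few queries.

Let $(\lambda'_{ik},v_{ik})$, $k\le d_i$, be the leading eigenpairs of $C_i'$, and define
\begin{equation}\label{eq:f}
f_{ik}(z)=g(\lambda'_{ik})\,\langle v_{ik},\phi(z)\rangle,\quad g(t)=\frac{\sqrt t}{t+\kappa/2}.
\end{equation}
Since $g\le1/\sqrt{2\kappa}$, these functions are bounded by a constant. Each can be evaluated at cost $\tilde O(r)$ by summing its $r$ terms. For $i<j$, use Lemma~\ref{lem:mean} to estimate
\begin{equation}\label{eq:cov}
\mathrm{Cov}\big(f_{ik}(z_i),f_{jl}(z_j)\big)
\end{equation}
with error $O(\epsilon)$, and let $\tilde R_{ik,jl}=\tilde R_{jl,ik}$ be the absolute value of the estimate. The diagonal blocks of $\tilde R$ are identities. This step costs $\tilde O(r/\epsilon)$ and completes the algorithm.

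\section{\label{sec:con}Conclusion}

We have derived the main complexity bound of Ref.~\cite{Xu} from amplitude estimation, an explicit feature map and elementary perturbation theory. The guarantee holds for the exact contrast when the spectrum is resolved, and for a nearby contrast on every input. We have not treated the refinement for nearly independent signals, Theorem~2 of Ref.~\cite{Xu}.

The proof has two further consequences. First, the covariances in Eq.~\eqref{eq:cov} come with their signs. Changing the sign of an eigenvector does not change the determinant of the signed matrix. So Theorem~\ref{thm:main} also holds for the original KICA matrix, and the absolute values in Eq.~\eqref{eq:R} are not needed.

Second, Lemma~\ref{lem:mean} holds classically with $t^2$ in place of $t$, by Chebyshev's inequality and $\mathrm{Var}(f)\le E\{f\}$. A classical algorithm with random access to the samples therefore has the same guarantees, at a cost no greater than the square of Eq.~\eqref{eq:cost}. As with quantum principal component analysis \cite{Tang}, the polylogarithmic dependence on $N$ does not require a quantum computer.

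\appendix

\section{\label{app:err}Error analysis}

We use Weyl's inequality: the $k$th eigenvalues of two symmetric matrices differ by at most the norm of their difference. In the first two subsections we fix $i$ and omit it from the notation.

\subsection{\label{app:back}The nearby Gram matrices}

Assume $r\le N$. Let $F$ be the $N\times r$ matrix whose $n$th row is $(\phi(z_n)-E\{\phi(z)\})^T/\sqrt N$. Then $F^TF=C$. An $N\times N$ matrix with entries $O(\epsilon^2/N)$ has norm $O(\epsilon^2)$, so Lemma~\ref{lem:feat} gives $\|FF^T-G\|=O(\epsilon^2)$. Take a polar decomposition $F=QC^{1/2}$ with $Q^TQ=I_r$, and set
\begin{equation}
G'=QC'Q^T .
\end{equation}
Since $FF^T=QCQ^T$, we have $\|G'-G\|=O(\epsilon^2)$. The leading eigenpairs of $G'$ are $(\lambda_k',u_k')$ with $u'_k=Qv_k$. Put $w_k'=\rho(\lambda_k')u_k'$.

Apply $(\sqrt s-\sqrt t)^2\le|s-t|$ in an eigenbasis of $C$, and then the Cauchy--Schwarz inequality. This gives
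\begin{equation}
\begin{split}
\big\|Fv_k-\sqrt{\lambda_k'}\,u_k'\big\|^2&=\big\|(C^{1/2}-\sqrt{\lambda_k'})v_k\big\|^2\\
&\le\|(C-\lambda_k')v_k\|=O(\epsilon^2).
\end{split}
\end{equation}
Multiplying the vector by $g(\lambda'_k)=O(1)$, we obtain
\begin{equation}
\|g(\lambda_k')Fv_k-w_k'\|=O(\epsilon).
\end{equation}
The vector $g(\lambda_k')Fv_k$ lists the centered values of $f_k(z_n)$, divided by $\sqrt N$. The covariance in Eq.~\eqref{eq:cov} is the inner product of two such vectors. Since $\|w_k'\|\le1$, the matrix $\tilde R$ is entrywise within $O(\epsilon)$ of $R_\kappa[G']$.

\subsection{\label{app:forw}The error of the entries of $R_\kappa$}

Now suppose that $Z$ is $\epsilon$-resolved. By Weyl's inequality, $|\lambda_k'-\lambda_k|=O(\epsilon^2)$, and hence
\begin{equation}\label{eq:resid}
\|(G-\lambda_k)u_k'\|=O(\epsilon^2).
\end{equation}
The function $\rho$ is $(2/\kappa)$-Lipschitz on $[0,\infty)$ and vanishes at $0$. If $\lambda_k\le\epsilon$, then $w_k$ and $w_k'$ both have norm $O(\epsilon)$.

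If $\lambda_k>\epsilon$, expand $u_k'$ in the eigenbasis of $G$. All other eigenvalues are at distance at least $\epsilon\lambda_k$ from $\lambda_k$. By Eq.~\eqref{eq:resid}, the component of $u'_k$ orthogonal to $u_k$ has norm $O(\epsilon/\lambda_k)$. Both are unit vectors, so $\|u_k'-u_k\|=O(\epsilon/\lambda_k)$ for a suitable sign of $u_k$. The weight $\rho(\lambda_k)\le2\lambda_k/\kappa$ cancels the denominator.

In both cases $\|w_k'-w_k\|=O(\epsilon)$. Thus $R_\kappa[G']$ is entrywise within $O(\epsilon)$ of $R_\kappa(Z)$.

\subsection{\label{app:det}The error of the determinant}

Suppose that $\tilde R$ is entrywise within $O(\epsilon)$ of a matrix $R\succeq\xi I$. Then $\|\tilde R-R\|=O(d\xi\epsilon_1)$. By Weyl's inequality, corresponding eigenvalues have ratio $1+O(d\epsilon_1)$. The product of these $d$ ratios is $1+O(d^2\epsilon_1)$, because $d^2\epsilon_1<1$. This is Eq.~\eqref{eq:rel}.

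\section{\label{app:proofs}Proofs of conclusions}

\subsection{Proof of Lemma~\ref{lem:feat}}

First ignore the cutoff in the definition of $\phi_a$. With $u=(x+y)/2$, completing the square and Poisson summation give
\begin{equation}
\begin{split}
\frac{\sum_a\phi_a(x)\phi_a(y)}{K(x,y)}&=\frac{\sqrt{2/\pi}}{b}\sum_{a\in\mathbb Z}e^{-2(u-a/b)^2}\\
&=\sum_{k\in\mathbb Z}e^{-\pi^2k^2b^2/2}e^{2\pi \mathrm{i}kbu},
\end{split}
\end{equation}
which is $1+O(e^{-b^2})$. In every term removed by the cutoff, one of the two Gaussians is at most $e^{-b^2}$. The other sums over $a$ to $O(b)$, and the prefactor is $O(1/b)$. The removed terms therefore total $O(e^{-b^2})$. Finally, $e^{-b^2}\le\epsilon^2$. \qed

\subsection{Proof of Lemma~\ref{lem:cov}}

Write $z=z_i$. If $\phi_a(z)\ne0$, then $|a-bz|\le b^2$. So at most $2b^2+1$ features are nonzero at any point, and Eq.~\eqref{eq:mom} gives
\begin{equation}\label{eq:tail}
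\begin{split}
&\sum_a(1+|a|)^2E\{\phi_a\}\\
&\quad\le(2b^2+1)\,E\{(1+b|z|+b^2)^2\}=O(b^6).
\end{split}
\end{equation}
For each $a$, we need the means of $\phi_a$ and of $\phi_a\phi_{a'}$ for $a\le a'\le a+2b^2$. Products of features further apart vanish identically. Estimate these $O(b^2)$ means by Lemma~\ref{lem:mean} with
\begin{equation}
t_a=\Big\lceil\frac{b^4}{\epsilon^2(1+|a|)}\Big\rceil .
\end{equation}
Summing the harmonic series, the cost is $\tilde O(\epsilon^{-2}+r)$. Each of these functions lies between $0$ and $\phi_a$. By Eq.~\eqref{eq:tail}, the sum of all squared errors is therefore at most
\begin{equation}
O(b^2)\sum_a E\{\phi_a\}/t_a^2=O(\epsilon^4).
\end{equation}
Thus $E\{\phi\}$ and $E\{\phi\phi^T\}$ are known with error $O(\epsilon^2)$ in norm. The same holds for $C_i=E\{\phi\phi^T\}-E\{\phi\}E\{\phi\}^T$, because $\|E\{\phi\}\|=O(1)$.

Diagonalize the estimate classically with backward error $\epsilon^2$, which takes $\tilde O(r^3)$ operations \cite[Chap.~8]{GVL}. Then replace its negative eigenvalues by $0$. Since $C_i\succeq0$, this at most doubles the error. \qed

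\subsection{Proof of Theorem~\ref{thm:main}}

If $r\le N$, run Algorithm~\ref{alg}. By Appendix~\ref{app:back}, $\tilde R$ is entrywise within $O(\epsilon)$ of $R_\kappa[G']$. If $r>N$, the same conclusion follows by reading all the samples and diagonalizing the $G_i$ directly, at cost $\tilde O(r^3)$. Appendix~\ref{app:det} now gives (a), and together with Appendix~\ref{app:forw} it gives (b). The total cost is
\begin{equation}
\tilde O\big(\epsilon_2^{-1}\nu^{-3/2}+\epsilon^{-2}+r^3+r/\epsilon\big).
\end{equation}
Here $r/\epsilon\le r^2+\epsilon^{-2}$, and $r^3=\tilde O(\nu^{-3/2})$ by Eq.~\eqref{eq:r}. This is the bound in Eq.~\eqref{eq:cost}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Distinguishing strings of $2h+1$ bits with Hamming weight $h$ from those with weight $h+1$ takes $\Omega(h)$ quantum queries \cite[Corollary~1.2]{NW}. We encode this problem in the data, with $h=\lfloor N/\log^2N\rfloor$. Put $p=2h/N$.

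\emph{The inputs.} Each sample has a label $(s_1,s_2)\in\{0,1,2,3\}^2$ and the value $(\alpha_{s_1},\beta_{s_2})$, where
\begin{equation}
\alpha=\tfrac18(0,1,2,-3),\qquad\beta=\tfrac18(0,5,-4,-1).
\end{equation}
For each $s\in\{1,2,3\}$, take $h$ samples with each of the labels $(s,s)$, $(s,0)$ and $(0,s)$. Add one sample labeled $(0,1)$ and one labeled $(e,0)$, where $e\in\{1,2\}$. Label all remaining samples $(0,0)$. The $2h+1$ samples labeled $(1,0)$ or $(2,0)$ represent the bit string, so finding $e$ takes $\Omega(h)$ queries.

The vectors $\alpha$ and $\beta$ are orthogonal, and each sums to zero. Hence $M=\frac p{64}\mathrm{diag}(14,42)+O(1/N)$. By the estimate in Eq.~\eqref{eq:lip}, every $\tilde M^{-1/2}$ allowed by Eq.~\eqref{eq:white} has diagonal entries $\Theta(\log N)$ and off-diagonal entries $O(N^{-2/3})$. Two values of $z_i$ thus differ by $O(N^{-2/3})$ if their labels $s_i$ agree, and by $\Omega(\log N)$ otherwise. It follows that $\|G_i-G_i^0\|=O(N^{-4/3})$, where $G_i^0$ is defined by the kernel that is $1$ on equal labels and $0$ on unequal ones.

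\emph{The spectra.} Let $p_s$ be the frequency of $s_i=s$. For $i=2$, and for $i=1$ when $e=1$, we have $p_1=p+1/N$ and $p_2=p_3=p$. For $i=1$ and $e=2$, the labels $1$ and $2$ exchange roles.

The matrix $G_i^0$ has rank $3$. It maps a mean-zero function $f(s)$ of the label to the centered version of $p_sf(s)$. One eigenfunction is $(0,0,1,-1)$, with eigenvalue $p$. The other two are $1/(p_s-\lambda)$, where $\lambda$ solves
\begin{equation}
\sum_s\frac{p_s}{p_s-\lambda}=0 .
\end{equation}
One root is $\lambda=p+\theta/N$ with $0<\theta<1$. Clearing denominators gives $\theta=2/3+O(1/h)$, so its eigenfunction is proportional to $(0,2,-1,-1)+O(1/h)$. Since the trace is $1-\sum_sp_s^2$, the other root is $4p(1-3p)+O(1/N)$. Up to scale and an error $\tilde O(1/N)$, its eigenfunction is the centered indicator of $s\ne0$.

These three eigenvalues are at distance $\Omega(1/N)$ from one another and from $0$. By the residual argument of Appendix~\ref{app:forw}, the corresponding unit eigenvectors of $G_i$ and $G_i^0$ agree to $O(N^{-1/3})$. All other eigenvalues of $G_i$ are $O(N^{-4/3})$.

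\emph{The determinants.} We compute overlaps up to $\tilde O(N^{-1/3})$, so the two extra samples can now be ignored. Let $f$ and $f'$ vanish at $0$ and sum to zero on $\{1,2,3\}$. The normalized vectors $f(s_1)$ and $f'(s_2)$ have inner product $\frac12\cos\angle(f,f')$. Each is orthogonal to the centered indicator for the other signal.

The off-diagonal block of $R_\kappa(\tilde Y)$ is therefore the direct sum of a zero block, a scalar $\tau_0=O(p^2)$ that does not depend on $e$, and a $2\times2$ matrix $B_e$. With $\tau=\rho(p)^2/2=\Theta(p^2)$,
\begin{equation}
B_1=\tau\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
B_2=\frac\tau2\begin{pmatrix}1&\sqrt3\\ \sqrt3&1\end{pmatrix}.
\end{equation}
In particular, $R_\kappa(\tilde Y)\succeq I/2$ for large $N$, and
\begin{equation}
\det R_\kappa(\tilde Y)=(1-\tau_0^2)\det(I-B_e^2)+\tilde O(N^{-1/3}).
\end{equation}
Now $\det(I-B_1^2)-\det(I-B_2^2)=\frac34\tau^4=\Theta(\log^{-16}N)$. An estimate with relative error $\tilde O(N^{-1/3})$ therefore determines $e$, whichever $\tilde M$ is used. \qed

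\end{document}
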